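# The Optimal Trade-Off in Rank-Order Coding with Bounded Firing Intensity, and the Cube-Root Cost of Discarding Spike Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-order coding carries a message in the order in which $n$ neurons fire. Its capacity under random delays has been computed for up to four equally spaced spikes. Here we optimize over all codes in which each neuron fires at most once, with intensity at most $\lambda$. We give an explicit bound on the information in a volley of given mean duration, valid even with feedback and exact interspike intervals. Without feedback, the best code read by order alone falls short of this bound by $\Theta(n/r^{2/3})$ nats, where $r\in[1,n/3]$ parametrizes the duration. We then consider one volley without feedback, with a fixed deadline and a fixed error probability. In this setting, order alone achieves the same capacity and dispersion as exact spike times, and loses $\Theta(n^{1/3})$ nats in total. For exponential delays we also find all transition probabilities and, for equal spacing, all errors that become more likely as the noise falls.

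## I. Introduction

Sensory systems can act on very few spikes. The speed of visual recognition [1] led to the proposal that a single wave of spikes carries a stimulus, and that downstream neurons read the order in which these spikes arrive [2]. Retinal recordings support a role for relative spike timing [3]. Without noise, $n$ neurons offer $n!$ orders in an arbitrarily short time. Noise therefore decides what such a code can do.

Alsolami and Fukai [4] studied equally spaced spikes with exponential delays. For $n\le4$ they computed the capacity and observed a trade-off between information per neuron and information per second. They also found errors whose probability rises as the noise falls. They left arbitrary $n$ open.

Three further questions lie behind their work. Is the trade-off inherent, or could a better code escape it? How much is lost by reading only the order? Can one volley be decoded reliably, given that Shannon capacity presumes coding over many volleys?

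We answer these questions for neurons that fire at most once and have bounded firing intensity. Theorem 1 gives the optimal trade-off and, except for the shortest volleys, the cost of reading only the order to within a constant factor. Theorem 2 counts the messages that one volley can convey before a fixed deadline without feedback. In both theorems, the lower bound on the cost allows any modulation of the intensities, while plain exponential delays attain the matching upper bound.

The closest earlier results concern receivers that have a clock. Theorem 1(a) adapts the entropy argument of Anantharam and Verdú [5] and its point-process form [6]. Rose and Mian [7] found the capacity $\ln(1+\lambda\tau/e)$ of one exponentially delayed token released in $[0,\tau]$. They also found the entropy of the reordering when the arrival times are known. We use their count of admissible orders and a deterministic version of their optimal release law. Normal approximations for ordinary channels are developed in [8].

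Less precise results were known for order alone. Hájek [9] showed that ranks preserve the exponential rate in two-sample testing, and Maga [10] found the leading growth of the entropy of random orders sampled from a planar density. Neither gives the size of the loss studied here.

## II. Methods

Information is measured in nats. A message $W$, drawn from a finite set, drives $n$ neurons from time $0$. Each neuron fires at most once. Until it fires, neuron $i$ has a measurable intensity (hazard rate) satisfying
$$0\le h_i(t)\le\lambda .$$

In an *open-loop* code, the intensities depend only on $W$ and $t$, and the neurons are independent given $W$. In a *closed-loop* code, they may also depend on earlier spikes. We write $\Pi=(\Pi_1,\Pi_2,\dots)$ for the neurons in firing order, $S_1<S_2<\cdots$ for the spike times, and $X_j=S_{j+1}-S_j$ for the intervals.

A *scheduled* code is an open-loop code built from release times $0\le t_1\le\dots\le t_n$. A codeword assigns these times to the neurons. The neuron assigned $t_i$ fires at
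$$Z_i=t_i+N_i,$$
where the $N_i$ are independent and exponential with rate $\lambda$. The channel of [4] has $t_i=(i-1)\alpha$. By symmetry, the capacity of a schedule is $C=\ln n!-H(\Pi\mid W)$, with $W$ a uniform codeword.

We measure time in two ways.

**Complete volleys.** As in [4], all neurons fire and the mean symbol duration is $\bar T=\mathbb E[S_n-S_1]$. The absolute latency $S_1$ is unconstrained, so it is not shown to the receiver. Define
$$C_n(T)=\sup\{I(W;\Pi):\ \text{open-loop codes with }\bar T\le T\}.$$
The efficiency is $C_n(T)/n$ and the information rate is $C_n(T)/T$.

**Volleys with a deadline.** Only spikes in $[0,\tau]$ are received, and neurons may stay silent. Let $M_{\rm order}$ be the largest number of equiprobable messages that an open-loop code conveys in one volley, with average error probability at most $\varepsilon$, when the receiver sees only $\Pi$. Define $M_{\rm time}$ in the same way for a receiver that also sees the spike times.

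## III. Results

**Transition probabilities.** Number the neurons of a scheduled code in order of release. For a received order $\sigma$, let $v_i$ count the neurons among $1,\dots,i$ that fire no earlier than neuron $i$. The table $v=(v_1,\dots,v_n)$ determines $\sigma$. Define a Markov chain and its means by
$$K_1=1,\qquad K_{i+1}=1+\mathrm{Binomial}\big(K_i,\,e^{-\lambda(t_{i+1}-t_i)}\big),\qquad \kappa_i=\mathbb EK_i .$$
Here $K_i$ is the number of neurons waiting to fire just after the $i$th release.

**Proposition 1.** *For every schedule,*
$$p(\sigma)=\mathbb E\prod_{i=1}^n\frac{\mathbf 1\{v_i\le K_i\}}{K_i}.\tag{1}$$
*If $\kappa_i$ is nondecreasing, then*
$$\Big|\,C-\sum_{i=1}^n\ln\frac{i}{\kappa_i}\Big|\le120\sum_{i=1}^n\kappa_i^{-2/3}.\tag{2}$$

See Appendices A and B for the proof. A forward recursion evaluates (1) in $O(n^3)$ operations.

Equal spacing has $\kappa_i=(1-e^{-i\lambda\alpha})/(1-e^{-\lambda\alpha})\ge\frac12\min\{i,1/(\lambda\alpha)\}$. Hence, uniformly in $n$ and $\alpha>0$, the channel of [4] has capacity
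$$C=\sum_{i=1}^n\ln\frac{i\,(1-e^{-\lambda\alpha})}{1-e^{-i\lambda\alpha}}+O\big(n^{1/3}+n(\lambda\alpha)^{2/3}\big).\tag{3}$$

**Which errors grow as the noise falls?** Following [4], call an erroneous order *atypical* if its probability increases on some interval of $\lambda\alpha$.

**Proposition 2.** *For equal spacing, every $p(\sigma)$ is log-concave in $\lambda\alpha$. An erroneous order is atypical if and only if its first neuron satisfies $\sigma_1<(n+1)/2$. There are therefore $\lfloor n/2\rfloor(n-1)!-1$ atypical errors. Nevertheless, $C$ is nondecreasing in $\lambda\alpha$.*

The proof is in Appendix A. For $n=2,3,4$, the count gives the $0$, $1$ and $11$ errors found in [4].

**Efficiency against information rate.** For $n\ge2$ and real $r\in[1,n-1]$, put
$$T_n(r)=\frac1\lambda\sum_{j=1}^{n-1}\frac1{\min(j,r)},\qquad U_n(r)=\ln n!-\sum_{j=1}^{n-1}\ln\min(j,r).$$
As $r$ grows, $T_n(r)$ decreases continuously from $(n-1)/\lambda$ to the shortest possible mean duration. The parameter $r$ is the number of neurons that a good code keeps waiting to fire.

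**Theorem 1.**

*(a) Every open-loop or closed-loop code with complete volleys and $\bar T\le T_n(r)$ satisfies*
$$I(W;\Pi,X_1,\dots,X_{n-1})\le U_n(r).$$
*For integer $r$, a closed-loop code attains $I(W;\Pi)=U_n(r)$ with $\bar T=T_n(r)$.*

*(b) For $n\ge9$ and $1\le r\le n/3$,*
$$\left\lfloor\frac{n-\lceil r\rceil}{11\,r^{2/3}}\right\rfloor\ \le\ U_n(r)-C_n\big(T_n(r)\big)\ \le\ \frac{400\,n}{r^{2/3}}.\tag{4}$$
*The right inequality is achieved by releasing $\rho=\lceil r\rceil+2$ neurons together, and the rest one at a time with spacing $\lambda^{-1}\ln\frac{\rho}{\rho-1}$.*

For large $n$, both ends of (4) have order $n/r^{2/3}$, uniformly in $r$. This is $n^{1/3}$ when $r$ is proportional to $n$.

**Corollary.** *As $n\to\infty$, uniformly for $3\le x\le n$, the optimal open-loop trade-off at $T=T_n(n/x)$ is*
$$\frac{C_n(T)}n=\ln x-1+\frac1x-\Theta\big((x/n)^{2/3}\big),\qquad \lambda T=\ln n+\gamma_E+x-1-\ln x+O(x/n),$$
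*where $\gamma_E$ is Euler's constant. The peak information rate is*
$$\sup_T\frac{C_n(T)}{T}\sim\frac{\lambda n\ln\ln n}{\ln n}.$$
*Equal spacing with $\lambda\alpha=\ln n/(n\ln\ln n)$ attains this rate to leading order.*

Appendix D proves the theorem and the corollary. At this operating point, a neuron carries about $\ln\ln n$ nats, compared with about $\ln n$ without noise.

**A single volley.** Let $z_\varepsilon$ be the number that a standard normal variable exceeds with probability $\varepsilon$, and put
$$\gamma=\ln\Big(1+\frac{\lambda\tau}{e}\Big),\qquad\theta=\frac{\lambda\tau}{e+\lambda\tau}.$$

**Theorem 2.** *Fix $\lambda\tau>0$ and $\varepsilon\in(0,1)$. For open-loop codes, as $n\to\infty$,*
$$\ln M_{\rm time}=n\gamma-z_\varepsilon\sqrt{n\theta}+O(\ln n),\tag{5}$$
$$\ln M_{\rm order}=n\gamma-z_\varepsilon\sqrt{n\theta}-\Theta(n^{1/3}).\tag{6}$$
*The implied constants depend only on $\lambda\tau$ and $\varepsilon$. Scheduled codes achieve both expansions.*

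The proof is in Appendix E. Equation (5) has the familiar form [8] and serves as the benchmark. In (6), the usual logarithmic third term becomes a negative power term, $-\Theta(n^{1/3})$.

For either receiver, the rate $R=\tau^{-1}\ln M$ and the limiting efficiency $\gamma$ obey
$$R\sim\frac{n\lambda}{e}\cdot\frac{\gamma}{e^{\gamma}-1}.\tag{7}$$

**Why a cube root?** The following picture is informal. The receiver sees a uniform sample from $\{1,\dots,K_i\}$ for each $i$, and must track the hidden endpoint $K_i\approx r$. Over $m$ releases, this endpoint wanders by about $\sqrt m$. Updating it every $m$ releases costs about $n/m$ nats. Overestimating it between updates costs about $n\sqrt m/r$ nats. The two costs balance at $m=r^{2/3}$. The same scaling is familiar for random walks penalized by their area [11].

## IV. Discussion

The trade-off observed in [4] is inherent to single-spike codes with bounded intensity. Unequal spacing, feedback and exact interval measurements do not remove it. Order alone approaches the same limit, and one volley suffices for reliable decoding at a fixed deadline. In that setting, exact spike times add only $\Theta(n^{-2/3})$ nats per neuron.

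The way a volley ends matters more. Waiting for the last spike takes a mean time of at least $\lambda^{-1}\ln n$, which makes the peak rate sublinear in $n$. A deadline restores a rate proportional to $n$, subject to (7).

Several questions remain. We have not optimized the constants in (4), and we do not know whether the cube-root term has a limiting coefficient. The model excludes repeated firing, and it excludes Gaussian jitter, whose hazard rate is unbounded. Our decoders are unrestricted, so the performance of shunting-inhibition circuits is also open.

## Appendix A: Transition Probabilities and Atypical Errors

In all appendices, time is rescaled so that $\lambda=1$.

**Proof of (1).** Let $K_i=\#\{l\le i:Z_l>t_i\}$. By lack of memory, this is the stated Markov chain. Neurons $l\ge i$ fire after $t_i$, so
$$K_i=i-\#\{l:Z_l\le t_i\}.\tag{8}$$
Thus $K_i$ is a function of the sorted times $S$. The joint density of the order and the sorted times is
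$$\exp\Big(\sum_it_i-\sum_ls_l\Big)\,\mathbf 1\{s_l>t_{\sigma_l}\text{ for all }l\}.\tag{9}$$
Given $S$, all orders admitted by the indicator are therefore equally likely.

To count these orders, place neurons $n,n-1,\dots,1$ in turn. Neuron $i$ must avoid the first $i-K_i$ positions. It must also avoid the $n-i$ occupied positions, all of which lie beyond those. This leaves $K_i$ choices, so there are $\prod_iK_i$ admissible orders.

Every admissible order has $v_i\le K_i$ for all $i$, and exactly $\prod_iK_i$ tables satisfy these inequalities. Hence, given $S$, the random table $V$ is uniform on $\prod_i\{1,\dots,K_i\}$. Averaging gives (1). ∎

**Proof of Proposition 2.** The set of $(\alpha,N_1,\dots,N_n)$ that produce a given order is convex. Marginals of log-concave functions are log-concave [12], so $p(\sigma)$ is log-concave in $\alpha\ge0$.

Integrate (9), keeping only the constraint $s_1>t_{\sigma_1}$. Violating any other constraint forces $0<s_1<s_2\le(n-1)\alpha$, so for fixed $n$ the error is $O(\alpha^2)$. This gives
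$$n!\,p(\sigma)=e^{\sum_it_i-nt_{\sigma_1}}+O(\alpha^2)=1+n\alpha\Big(\frac{n+1}2-\sigma_1\Big)+O(\alpha^2).$$
A positive log-concave function on $[0,\infty)$ increases somewhere exactly when its right derivative at $0$ is positive. This proves the criterion. The count follows after removing the correct order.

Finally, fix the delays. Each $V_i(\alpha)=\#\{l\le i:N_l-N_i\ge(i-l)\alpha\}$ is nonincreasing in $\alpha$. By (1), the probability $p_\alpha(v)$ is nonincreasing in each $v_i$. For $\alpha'>\alpha$, it follows that
$$H(V(\alpha'))\le-\mathbb E\ln p_\alpha(V(\alpha'))\le-\mathbb E\ln p_\alpha(V(\alpha))=H(V(\alpha)).\qquad∎$$

## Appendix B: Tracking the Waiting Neurons

Assume that $\kappa_i$ is nondecreasing. Put $D_i=K_i-\kappa_i$ and $A=\sum_i\kappa_i^{-2/3}$. Define blocks by
$$i_1=1,\qquad m_j=\lceil\kappa_{i_j}^{2/3}\rceil,\qquad i_{j+1}=i_j+m_j,\qquad w_j=\sqrt{m_j},$$
and let $J$ be the last index with $i_J\le n$. Let $B_j$ consist of the indices $i\le n$ in $[i_j,i_{j+1})$, and $\bar B_j$ of those in $[i_j,i_{j+1}]$. Set
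$$\omega_j=\max_{\bar B_j}D-\min_{\bar B_j}D,\qquad\Xi=\sum_{j=1}^J\frac{\omega_j}{w_j}.$$

**Lemma 1.** *We have $J\le2.6A$ and $\mathbb E\,\Xi\le8J$. There is a function $\hat p\ge0$ on tables, of total mass at most one, such that almost surely*
$$-\ln\hat p(V)\le\sum_i\ln\kappa_i+\sum_i\frac{D_i}{\kappa_i}+5(J+\Xi).\tag{10}$$

**Proof.** Since $\kappa_{i+1}\le\kappa_i+1$, we have $\kappa_i\le2\kappa_{i_j}$ on $B_j$. Every block but the last thus contributes at least $2^{-2/3}$ to $A$. As $A\ge1$, we get $J\le1+2^{2/3}A\le2.6A$.

For $i\in\bar B_j$, (8) shows that $D_{i_j}-D_i$ is the centered number of spikes in $(t_{i_j},t_i]$. The mean number is $(i-i_j)-(\kappa_i-\kappa_{i_j})\le m_j$. Symmetrization [13] with independent signs $\epsilon_l$ gives
$$\mathbb E\max_{i\in\bar B_j}|D_i-D_{i_j}|\le2\,\mathbb E\max_{i\in\bar B_j}\Big|\sum_l\epsilon_l\mathbf 1\{t_{i_j}<Z_l\le t_i\}\Big|\le4w_j.$$
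For the last step, condition on the $Z_l$ and apply Doob's $L^2$ inequality to the resulting simple random walk. Hence $\mathbb E\omega_j\le8w_j$.

For $a\in\mathbb Z^J$, let $L_j=\sum_{l\le j}a_lw_l$, and define
$$\hat p(v)=\sum_{a\in\mathbb Z^J}\ \prod_{j=1}^J\Big(e^{-1-|a_j|}\prod_{i\in B_j}\frac{\mathbf 1\{v_i\le\kappa_i+L_j\}}{\kappa_i+L_j}\Big).$$
A fraction is read as zero when its indicator vanishes. The total mass is at most one because $\sum_{k\in\mathbb Z}e^{-1-|k|}<1$.

Choose the $a_j$ successively so that $0\le L_j-\max_{\bar B_j}D<w_j$. Then
$$0\le L_j-D_i\le\omega_j+w_j\qquad(i\in\bar B_j),$$
and in particular $V_i\le K_i\le\kappa_i+L_j$. We bound $\hat p(V)$ below by this single term.

Consecutive sets $\bar B_{j-1}$ and $\bar B_j$ share the index $i_j$, and $w_{j-1}\le w_j$. Therefore
$$|a_j|\le1+\frac{\omega_j}{w_j}+\frac{\omega_{j-1}}{w_{j-1}}.$$
For $j=1$ the last term is absent, since $D_1=0$. Summing gives $\sum_j(1+|a_j|)\le2(J+\Xi)$.

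Also, for $i\in B_j$,
$$\ln(\kappa_i+L_j)\le\ln\kappa_i+\frac{D_i}{\kappa_i}+\frac{\omega_j+w_j}{\kappa_{i_j}}.$$
Since $m_jw_j\le2^{3/2}\kappa_{i_j}$, the last terms sum over all $i$ to at most $3(J+\Xi)$. This proves (10). ∎

**Proof of (2).** Taking expectations in (10) gives
$$H(V)\le-\mathbb E\ln\hat p(V)\le\sum_i\ln\kappa_i+120A.$$

Conversely, $K_i-1$ is a sum of independent Bernoulli variables, so
$$\mathbb E\frac1{K_i}=\int_0^1\mathbb E\,y^{K_i-1}\,dy\le\int_0^1e^{-(\kappa_i-1)(1-y)}dy\le\min\Big(1,\frac1{\kappa_i-1}\Big)\le\frac{1+2/\kappa_i}{\kappa_i}.$$
By Jensen's inequality,
$$H(V)\ge H(V\mid S)=\sum_i\mathbb E\ln K_i\ge\sum_i\ln\kappa_i-2A.$$
Now use $C=\ln n!-H(V)$. ∎

## Appendix C: The Unavoidable Loss

Given the firing order of an open-loop code, the spike times cannot resemble a Poisson process of rate $r$ for much more than $r^{2/3}$ spikes. The next lemma makes this precise for arbitrary intensities.

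**Lemma 2.** *Let $h_1,\dots,h_k:[0,\infty)\to[0,1]$ be measurable, and let $\Lambda_l(t)=\int_0^th_l$. For some $\tau\le\infty$, let $S$ have the probability density*
$$c^{-1}\prod_{l=1}^kh_l(s_l)e^{-\Lambda_l(s_l)}\quad\text{on }0=s_0<s_1<\dots<s_k<\tau.$$
*Let $r_1,\dots,r_k>0$, with the first $k_0$ of them equal to $r\ge1$. Put*
$$g(s)=\prod_{l=1}^kr_le^{-r_l(s_l-s_{l-1})},\qquad\Gamma=-\ln c-\sum_l\Lambda_l(S_l)-\ln g(S).$$
*Then, with $b=\lfloor k_0/(11r^{2/3})\rfloor$,*
$$\mathbb Ee^{-\Gamma/2}\le e^{-b/2},\qquad\text{and hence}\qquad\mathbb E\Gamma\ge b.$$

**Proof.** Let $m=2p$ be the least even integer with $(m-1)^{3/2}\ge8er$. Then $m\le7.8r^{2/3}+3\le11r^{2/3}$, so $bm\le k_0$.

For $1\le j\le b$, block $j$ consists of the $m-1$ spikes strictly between $S_{(j-1)m}$ and $S_{jm}$. Its length is $\ell_j=S_{jm}-S_{(j-1)m}$. Call the remaining spike times the *skeleton*.

Given the skeleton, the blocks are independent. Block $j$ has density $f_j=e^{-F_j}/c_j$ with respect to the measure $\mu_j$ on its ordered simplex, where
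$$F_j=\sum_{l\text{ in block }j}\Lambda_l(s_l),\qquad d\mu_j=\prod_{l\text{ in block }j}h_l(s_l)\,ds_l,$$
and $c_j$ is the normalizing constant.

**Step 1: $F_j$ cannot concentrate.** We claim that, for every interval $I$,
$$\mu_j(F_j\in I)\le\beta_j|I|,\qquad\beta_j=\frac{2\,\ell_j^{m-2}}{(m-2)!\,(m-1)^{3/2}}.\tag{11}$$

Drop the index $j$, translate the block to $(0,\ell)$, and number its points $1,\dots,m-1$. Use the coordinates $u=s_p$ and $\phi$, defined by
$$s_l=\phi_lu\quad(l<p),\qquad s_l=\ell-\phi_l(\ell-u)\quad(l>p).$$
The vector $\phi$ ranges over a product of two ordered simplices in $(0,1)^{p-1}$. The Jacobian is $[u(\ell-u)]^{p-1}\le(\ell/2)^{m-2}$.

Put $\phi_p=1$ and $\Phi=\sum_l\phi_l$. For fixed $\phi$, the function $F$ is absolutely continuous and nondecreasing in $u$. Because $0\le h_l\le1$, for almost every $u$ we have
$$\frac{\partial F}{\partial u}=\sum_l\phi_lh_l(s_l)\ge\Phi\prod_lh_l(s_l).$$
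Integrating first in $u$ therefore gives
$$\mu(F\in I)\le|I|\,(\ell/2)^{m-2}\int\frac{d\phi}{\Phi}.$$

Write $1/\Phi=\int_0^\infty e^{-y\Phi}dy$. The inequalities $e^{-y}\le(1+y/2)^{-2}$ and $(1-e^{-y})/y\le(1+y/2)^{-1}$ yield
$$\int\frac{d\phi}{\Phi}=\frac1{((p-1)!)^2}\int_0^\infty e^{-y}\Big(\frac{1-e^{-y}}y\Big)^{m-2}dy\le\frac{2}{(m-1)((p-1)!)^2}.$$
Now (11) follows from $\binom{m-2}{p-1}\le2^{m-2}/\sqrt{m-1}$.

**Step 2: One block.** By (11), the image of $\mu_j$ under $F_j$ has density at most $\beta_j$. For $y>0$, define $z_0$ by $\beta_je^{-z_0}/c_j=y$. Then
$$\mathbb P(\beta_jf_j\le y\mid\text{skeleton})\le\beta_j\int_{z_0}^\infty\frac{e^{-z}}{c_j}\,dz=y.$$
Thus $\beta_jf_j$ stochastically dominates a uniform variable on $(0,1)$, and
$$\mathbb E\big[(\beta_jf_j)^{-1/2}\mid\text{skeleton}\big]\le2.\tag{12}$$

**Step 3: All blocks.** Put
$$f_0=c^{-1}\prod_{j=1}^bc_j\prod_{l\text{ in skeleton}}e^{-\Lambda_l(s_l)}.$$
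The density of the skeleton is at most $f_0$, and $e^{\Gamma}=f_0f_1\cdots f_b/g$.

Let $\tilde g$ be the skeleton density with independent gaps, in which each $\ell_j$ is Gamma with shape $m-1$ and rate $r$, and the later gaps are exponential with rates $r_l$. Then $\mathbb E[\tilde g/f_0]\le1$, and
$$\frac{\tilde g}{g}=\prod_{j=1}^b\frac{\ell_j^{m-2}}{r\,(m-2)!}=\prod_{j=1}^b\frac{\beta_j(m-1)^{3/2}}{2r}\ge\prod_{j=1}^b4e\beta_j.$$
It follows that
$$e^{-\Gamma}\le\frac{\tilde g}{f_0}\prod_{j=1}^b\frac1{4e\beta_jf_j}.$$
Take square roots, and use conditional independence and (12):
$$\mathbb Ee^{-\Gamma/2}\le e^{-b/2}\,\mathbb E\sqrt{\tilde g/f_0}\le e^{-b/2}.$$
Jensen's inequality gives $\mathbb E\Gamma\ge b$. ∎

## Appendix D: The Optimal Trade-Off

**The bound in Theorem 1(a).** Let $G_j$ be the total intensity of the neurons yet to fire, integrated over $(S_j,S_{j+1})$. Since the next spike occurs almost surely, $G_j$ is a unit exponential variable given the past. Also $G_j\le(n-j)X_j$, so
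$$\mathbb EX_j\ge\frac1{n-j}.\tag{13}$$

Put $r_j=\min(n-j,r)$ and $g=\prod_{j<n}r_je^{-r_jX_j}$. Applying (13) wherever $r_j<r$ gives
$$\sum_jr_j\mathbb EX_j=r\bar T-\sum_j(r-r_j)\mathbb EX_j\le r\big(\bar T-T_n(r)\big)+n-1\le n-1.$$
Consequently,
$$\ln n!+\mathbb E\Big[-\sum_jG_j-\ln g\Big]\le U_n(r).\tag{14}$$

Given $\mathcal F=(W,\Pi_1,S_1)$, the density of $(\Pi_2,\dots,\Pi_n,X)$ is at most $e^{-\sum_jG_j}$. Mutual information is at most the mean divergence from any fixed output law. Choosing the law with density $g/(n-1)!$ gives
$$I(W;\Pi,X)\le H(\Pi_1)+\mathbb E\ln\frac{(n-1)!\,e^{-\sum_jG_j}}{g}\le U_n(r).$$

**Equality with feedback.** Let $r$ be an integer and $W$ a uniform ordering of the neurons. Release its first neuron alone. When that neuron fires, release the next $r$. Thereafter release one more at each spike, until none remain.

Spike $j+1$ is then uniform among $r_j$ waiting neurons, and $\mathbb EX_j=1/r_j$. The output order is uniform by symmetry. Hence $I(W;\Pi)=U_n(r)$ and $\bar T=T_n(r)$.

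**The left inequality in (4).** For an open-loop code, condition on $\mathcal F$ and $\Pi$, and restart time at $S_1$. The remaining spike times have the law in Lemma 2, with
$$k=n-1,\qquad c=\mathbb P(\Pi\mid\mathcal F),\qquad k_0=n-\lceil r\rceil,$$
and with the rates $r_j$ above. Their integrated intensities sum to $\sum_jG_j$. By (14) and Lemma 2,
$$I(W;\Pi)\le\ln n!+\mathbb E\ln c\le U_n(r)-\mathbb E\Gamma\le U_n(r)-\Big\lfloor\frac{n-\lceil r\rceil}{11r^{2/3}}\Big\rfloor.$$

**The right inequality in (4).** Start the stated schedule at time $0$. It has $\kappa_i=\min(i,\rho)$. Write $\mathcal H_k$ for the $k$th harmonic number, which is concave in $k$. Then
$$\bar T\le\mathbb ES_n=t_n+\mathbb E\mathcal H_{K_n}\le\frac{n-\rho}{\rho-1}+\mathcal H_\rho=T_n(\rho-1)+\frac1\rho.$$
The hypotheses give $n\ge2\rho-3$, so
$$T_n(\rho-2)-T_n(\rho-1)=\frac{n-\rho+1}{(\rho-1)(\rho-2)}\ge\frac1\rho.$$
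Thus $\bar T\le T_n(\rho-2)\le T_n(r)$.

Moreover, $\sum_i\kappa_i^{-2/3}\le3nr^{-2/3}$. By (2),
$$U_n(r)-C\le n\ln\frac\rho r+\ln\rho+\frac{360n}{r^{2/3}}\le\frac{366n}{r^{2/3}},$$
where we used $\rho\le r+3$ and $\ln\rho\le3n^{1/3}$. This completes the proof of Theorem 1. ∎

**Proof of the corollary.** Put $x=n/r$. We have
$$U_n(r)=\ln n+\sum_{r<j<n}\ln\frac jr,\qquad T_n(r)=\mathcal H_{\lfloor r\rfloor}+\frac{n-1-\lfloor r\rfloor}r.$$
Comparing the sum with an integral gives $U_n(r)=n(\ln x-1+1/x)+O(\ln n)$. Together with (4), this proves the two expansions.

By (13), no code has $\bar T<T_n(n-1)=\mathcal H_{n-1}$. Durations above $n-1$ give rates $O(\ln n)$. In between, $U_n(r)\le n\ln x+\ln n$ and $T_n(r)\ge\max(\ln n,x-1)$. The rate is therefore at most $1+n\ln(1+\ln n)/\ln n$.

Conversely, take equal spacing $\alpha=x/n$ with $x=\ln n/\ln\ln n$. Then $\kappa_i\le1+n/x$, so (3) gives $C\ge n\ln x-O(n)$. Meanwhile $\bar T\le x+\mathcal H_n\sim\ln n$. ∎

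## Appendix E: A Single Volley

Put $r=n/(e+\tau)$, so that $r\tau=n\theta$ and $er=n-n\theta$. Throughout, $n$ is large and constants depend only on $\tau$ and $\varepsilon$.

**The Gaussian term.** For a unit exponential variable $N$ and $y\ge0$, consider
$$\mathbf 1\{N\le y\}-\min(N,y).\tag{15}$$
This has mean zero, variance $\mathbb P(N\le y)$, and third absolute moment at most $\mathbb E(1+N)^3=16$.

Let $\zeta$ be a sum of at most $n$ independent terms of this form, with total variance $\nu\ge n\theta/2$. The Berry–Esseen theorem approximates its distribution function with error $O(n^{-1/2})$. Hence there is a constant $B$ such that
$$\mathbb P(-\zeta>z_\varepsilon\sqrt\nu+B)\le\varepsilon-n^{-1/2},\qquad\mathbb P(\zeta>-z_\varepsilon\sqrt\nu+B)\le1-\varepsilon-n^{-1/2}.\tag{16}$$

### A. Achievability

**The schedule.** Let $\rho=\lceil r\rceil+1$ and $u=\lfloor r\tau\rfloor$. Release $\rho$ neurons at time $0$. Release the next $u$ one at a time with spacing $\delta=\ln\frac\rho{\rho-1}\le1/r$. Release all the rest at $t_*=u\delta\le\tau$.

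In these three stages, $\kappa_i$ equals $i$, $\rho$ and $i-u$, respectively. Since $n-u=er+O(1)$, Stirling's formula gives
$$\ln n!-\sum_i\ln\kappa_i=\ln\frac{n!}{(n-u)!\,\rho^u}=n\gamma+O(\ln n).\tag{17}$$

The sum $\sum_iD_i/\kappa_i$ is obtained by centering
$$\sum_l\sum_{i>l}\frac{\mathbf 1\{Z_l>t_i\}}{\kappa_i}.$$
Terms with $i\le\rho$ or $l>\rho+u$ are deterministic. For $l\le\rho+u$, the second stage contributes $\min(N_l,t_*-t_l)+O(1/n)$, because $\rho\delta=1+O(1/n)$. The third stage contributes $\mathbf 1\{N_l>t_*-t_l\}+O(1/n)$, because $\mathcal H_{n-u}-\mathcal H_\rho=1+O(1/n)$. Therefore
$$\sum_i\frac{D_i}{\kappa_i}=-\zeta+O(1),$$
where $\zeta$ is a sum of terms (15) with $y=t_*-t_l$. Its variance is the mean number of spikes by time $t_*$, which equals $u$ by (8).

By (16), there is thus a threshold
$$\eta=\sum_i\ln\kappa_i+z_\varepsilon\sqrt{n\theta}+O(1)$$
such that
$$\mathbb P\Big(\sum_i\ln\kappa_i+\sum_i\frac{D_i}{\kappa_i}>\eta\Big)\le\varepsilon-n^{-1/2}.\tag{18}$$

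**The code.** Draw $M$ codewords independently and uniformly. The receiver appends the silent neurons to its list in a uniformly random order. All neurons have been released by time $\tau$, so this reproduces the law of the complete order, jointly with the observed times.

Each codeword now defines a table $V$. For a codeword that was not sent, this table is uniform on the $n!$ possibilities, independently of the observation.

**With spike times.** The receiver computes the $K_i$ from (8). If $\prod_iK_i\le e^\eta$, it outputs the unique codeword with $V_i\le K_i$ for all $i$, when there is one. Since $\ln K_i\le\ln\kappa_i+D_i/\kappa_i$, the error probability is at most
$$\varepsilon-n^{-1/2}+\frac{Me^\eta}{n!}.$$
Take $M=\lfloor n!\,e^{-\eta}/n\rfloor$. By (17), some codebook achieves the lower bound in (5).

**With order alone.** For this schedule, Lemma 1 gives $J+\mathbb E\,\Xi=O(n^{1/3})$.

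The oscillation $\omega_j$ depends only on spikes in $(t_{i_j},t_{\max\bar B_j}]$, and these intervals are disjoint. Changing one $Z_l$ thus changes at most two of the $\omega_j$, each by at most one. A nonempty interval requires $i_j+m_j>\rho$. This forces $\kappa_{i_j}\ge\rho/2$, and hence $w_j\ge(\rho/2)^{1/3}$.

Each $Z_l$ can therefore change $\Xi$ by only $O(n^{-1/3})$. The bounded-differences inequality [13] gives
$$\mathbb P(\Xi>\mathbb E\,\Xi+n^{1/3})\le e^{-\Omega(n^{1/3})}.$$
By (10) and (18), there is $\eta'=\eta+O(n^{1/3})$ with $\mathbb P(\hat p(V)<e^{-\eta'})\le\varepsilon-1/n$ for the codeword sent.

The receiver outputs the unique codeword with $\hat p(V)\ge e^{-\eta'}$. At most $e^{\eta'}$ tables pass this test, so $M=\lfloor n!\,e^{-\eta'}/n\rfloor$ is achievable. This proves the lower bound in (6).

### B. Converse

Fix a message $w$ of an arbitrary open-loop code. Write $\Lambda_i$ for the integrated intensities. We may suppose that neuron $i$ fires when $\Lambda_i$ reaches an independent unit exponential variable $N_i$. Let $k$ be the number of spikes received, and put
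$$F=\sum_i\min(N_i,\Lambda_i(\tau)),\qquad\zeta=k-F.$$
Then $\zeta$ is a sum of terms (15), with variance $\nu=\mathbb Ek$.

**A reference law.** Under $Q$, let $k$ be uniform on $\{0,\dots,n\}$. Given $k$, let the list of neurons and the ordered times in $[0,\tau]$ be uniform and independent. Let $\imath=\ln(dP_w/dQ)$, computed for whichever output the receiver sees.

With spike times, the density under $P_w$ is at most $e^{-F}$. Given $k$, the density of the times under $Q$ is $k!/\tau^k\ge r^ke^{-r\tau}$. In this case set $\Gamma=b=0$.

With order alone, apply Lemma 2 given $\Pi$, with all $r_l=r$ and $b=\lfloor k/(11r^{2/3})\rfloor$. Here $P_w(\Pi)=c\prod_{i\notin\Pi}e^{-\Lambda_i(\tau)}$, so
$$\ln P_w(\Pi)=-F-\ln g(S)-\Gamma,\qquad g(S)\ge r^ke^{-r\tau}.$$

In both cases,
$$\imath\le\ln(n+1)+\ln\frac{n!}{(n-k)!}-k\ln r+r\tau-F-\Gamma.$$
Put $d=n-k$. The bounds $\ln n!\le n\ln n-n+\ln(en)$ and $\ln d!\ge d\ln d-d$ give
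$$\imath\le n\gamma+\zeta-\Big[d\ln\frac d{er}-d+er\Big]-\Gamma+O(\ln n).$$
The bracket has its minimum $0$ at $d=er$, and its second derivative is at least $1/n$. Therefore
$$\imath\le n\gamma+\zeta-\frac{(k-n\theta)^2}{2n}-\Gamma+O(\ln n).\tag{19}$$

By Hoeffding's inequality, Lemma 2 and Markov's inequality, outside an event of probability $3n^{-2}$ we have
$$|k-\nu|\le\sqrt{n\ln n},\qquad\Gamma\ge b-4\ln n.\tag{20}$$

**Case 1: $\nu\ge n\theta/2$.** On (20) we have $k\ge n\theta/3$. For the order receiver, this gives $b\ge c_0n^{1/3}$ with a constant $c_0>0$. For the timed receiver, put $c_0=0$. Also on (20),
$$|\sqrt\nu-\sqrt{n\theta}|\le\frac{|k-n\theta|+\sqrt{n\ln n}}{\sqrt{n\theta}}.$$
Completing the square gives
$$-z_\varepsilon\sqrt\nu-\frac{(k-n\theta)^2}{2n}\le-z_\varepsilon\sqrt{n\theta}+O(\sqrt{\ln n}).$$
Combining this with (16) and (19), we obtain a threshold
$$\eta_*=n\gamma-z_\varepsilon\sqrt{n\theta}-c_0n^{1/3}+O(\ln n),$$
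independent of $w$, such that
$$P_w(\imath>\eta_*)\le1-\varepsilon-\frac1n.\tag{21}$$

**Case 2: $\nu<n\theta/2$.** On (20), the quadratic term in (19) is at least $n\theta^2/9$. Chebyshev's inequality gives $\zeta\le n^{2/3}$ with probability at least $1-n^{-1/3}$. Thus $\imath\le n\gamma-n\theta^2/10$ with probability tending to one, uniformly in $w$, and (21) holds again.

**Counting messages.** The probability of correctly decoding $w$ is at most
$$P_w(\imath>\eta_*)+e^{\eta_*}Q(\text{the decoder outputs }w).$$
Averaging over the $M$ messages and using (21) gives
$$1-\varepsilon\le1-\varepsilon-\frac1n+\frac{e^{\eta_*}}M.$$
Hence $\ln M\le\eta_*+\ln n$. This proves the upper bounds in (5) and (6), and completes the proof of Theorem 2. ∎
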